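# Injected features can defeat every efficient certified defence, unless the polynomial hierarchy collapses

Claude

*Autonomous unpublished manuscript*

## Abstract

Catastrophic overfitting shows that a network can withstand the attack used in training without being robust. Certified defences remove this risk by proving robustness. Verifying a given network is hard, but a defender is free to train another model that is easier to verify. We show that this freedom need not help. Assume that coNP ⊄ NP/poly. Then for every sound defence with an efficient checker there are synthetic, linearly separable datasets in dimension $d$ with two properties. A polynomial-size ReLU network is perfectly robust at $\ell_\infty$ radius $d^{1/40}\epsilon$. Yet no model within a prescribed polynomial budget can be certified at radius $\epsilon$ on noticeably more than half of the data. The assumption is necessary, and the exponent cannot exceed $1/2$. Without any assumption, we also give a dataset with a robust network of linear size on which branch-and-bound over local linear relaxations needs $2^{d^{1/100}}$ features or steps, whatever model it is given. In both cases, injecting a label-dependent feature of strength close to $\epsilon$ switches the failure on.

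## 1 Introduction

Adversarial training estimates robustness with an attack, and the estimate can be badly wrong. In catastrophic overfitting (CO), a network resists single-step attacks after losing all of its robustness (Wong et al., 2020). Ortiz-Jimenez et al. (2023) induced CO by adding to each image an easy, label-dependent feature whose strength $\beta$ is close to the attack radius $\epsilon$. On injected ImageNet-100, even a 50-step attack missed the resulting vulnerability. They explain CO as a way of avoiding complex robust features, and give a parity example in which such features are needed.

A natural response is to demand proofs of robustness. Certified training can indeed prevent CO (De Palma et al., 2025), although certified accuracy remains well below empirical robust accuracy. The hardness of verification does not explain this gap, because it concerns a network chosen by an opponent. A defender chooses the network, may change its predictions, and needs certificates only for most inputs.

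We therefore ask whether a dataset that has a small robust model must also have a small certifiable one. Our answer is:

*Unless the polynomial hierarchy collapses, the obstacle to certification can lie in the data, where no change of model removes it.*

Specifically:

(i) Assuming coNP ⊄ NP/poly, every efficient certified defence loses a factor $d^{1/40}$ in radius on some injected datasets (Theorem 1).

(ii) Unconditionally, complete verifiers that combine branching with local linear relaxations need stretched-exponential resources on an explicit injected dataset, for every depth, activation and choice of real weights (Theorem 2).

(iii) The assumption in (i) cannot be weakened, and its factor cannot exceed $O(\sqrt{d\log d})$ (Section 6).

**Outline.** Section 2 defines certificates and reviews earlier work. Section 3 describes the injection and states the theorems. Sections 4 and 5 build the two datasets, and Section 6 discusses the mechanism and its limits. The appendices contain the two longer proofs.

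## 2 Preliminaries and related work

Labels are $y\in\{\pm1\}$, and $B(x,r)$ is the closed $\ell_\infty$ ball. A function $f$ is *robust at radius $r$* on a dataset if $yf>0$ on $B(x,r)$ for every $(x,y)$ in its support. We choose units in which $\epsilon=8$.

**Certified defences.** A *model* is a bit string $\theta$ that names a classifier $F_\theta$, which need not be computable. A *certified defence* is a family of polynomial-size randomized circuits that read $(\theta,x,y,\pi)$, where $x$ is rational and $\pi$ is a certificate. It must be sound: unless $F_\theta=y$ throughout $B(x,\epsilon)$, every $\pi$ is accepted with probability at most $1/3$. A point is *certified* if some $\pi$ is accepted with probability at least $2/3$.

This covers linear and semidefinite relaxations, checkable solver transcripts, Lipschitz architectures and randomized smoothing. Nothing is assumed about how $\theta$ and $\pi$ are found.

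**Branch-and-bound certificates.** Fix $f:\mathbb R^d\to\mathbb R$ and a finite *dictionary* $\mathcal H$ of real functions on $\mathbb R^d$, called features. It contains $0$, $\pm f$, and each input coordinate with both signs. Typically it also contains all neurons, before and after activation. It may depend on $f$ and on the dataset, but not on the point being certified.

A *bound* is an inequality $h\ge l$ with $h\in\mathcal H$ and $l\in\mathbb R$. A certificate of *locality* $r$ for $(x,y)$ is a tree of steps. At its root, the known bounds are those that define $B(x,\epsilon)$. There are two kinds of step.

- **Relax.** Add the bound $h\ge l$, given an identity of functions $h-l=\sum_a g_a$ with finitely many terms. Each $g_a$ is an affine combination of at most $r$ features. For each $g_a$ there must be at most $r$ known bounds that together imply $g_a\ge0$.
- **Split.** Choose $g,g'\in\mathcal H$ with $\max(g,g')\ge0$ everywhere. One child adds $g\ge0$ and the other adds $g'\ge0$.

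Every branch ends with a relaxation step that gives $0\ge1$, or $yf\ge l$ for some $l>0$. The tree and all its coefficients may depend on the point.

By duality, solving a whole linear program with such local inequalities is one step. Affine layers are free, since they are identities. Locality two captures interval propagation, CROWN and the triangle relaxation with repeated bound tightening (see Salman et al., 2019). Constant locality captures multi-neuron relaxations with fixed templates of constant size (Singh et al., 2019). Splitting on ReLU signs makes the system complete, as in β-CROWN (Wang et al., 2021).

**Limits of certification.** Verifying a given ReLU network is coNP-complete (Katz et al., 2017; Sälzer & Lange, 2021). On the other hand, interval-certifiable networks are universal approximators if size is ignored (Baader et al., 2020), although they are hard to construct (Wang et al., 2022). Baader et al. (2024) and Mao et al. (2026) study which functions particular relaxations can bound exactly. Blum et al. (2020) prove dimension-dependent limits for smoothing. Bubeck et al. (2019) and Degwekar et al. (2019) give tasks on which robust classifiers are hard to learn or to compute. In our setting a small robust classifier is known explicitly, and the lower bound applies to all other models as well.

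**Sources of the techniques.** The code in Section 4 and the Hankel argument of Lemma A.1 adapt the reduction by which OpenAI (2026, cited from memory) proved polynomial-factor hardness of the closest vector problem. We prove everything we use from it. Distance alone would not give a small robust network, and the ingredient we add is an efficient decoder, built from classical error locators. The sampling argument is in the spirit of Goldreich & Goldwasser (2000).

The closest result to Theorem 2 is the lower bound of Sheshadri (2026) for circuits of monotone linear programs (Oliveira & Pudlák, 2019) with bit length charged. Theorem 2 allows arbitrary reals and a different search tree for every input. Its proof combines:

- parity pseudo-distributions (Grigoriev, 2001);
- junta approximation (Kothari et al., 2017) and removal of exceptional sets (Garg et al., 2018);
- the rank method (Razborov, 1990; Pitassi & Robere, 2017);
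- Forster scaling on a subset (Forster, 2002; Diakonikolas et al., 2021);
- the smaller-subtree induction of Ben-Sasson & Wigderson (2001).

## 3 Inducing a certification gap

**The injected dataset.** Start from a *core*, which is a distribution of pairs $(u,y)$ with $u\in\mathbb Z^{d-2}$ and equally likely labels. Put $x=(u-8y\mathbf 1,\,-15y,\,-y)$. We apply the intervention of Ortiz-Jimenez et al. with $v(y)=y\mathbf 1$, and obtain the dataset $\widetilde{\mathcal D}_\beta$ of points

$$\tilde x=x+\beta v(y)=\big(u+(\beta-8)y\mathbf 1,\ (\beta-15)y,\ (\beta-1)y\big).$$

**The strength $\beta$ selects the regime.**

(i) For $0\le\beta<7$, the second-to-last coordinate gives a linear classifier that is robust at radius $\epsilon$.

(ii) For $\beta>9$, the last coordinate does. In both cases certification is immediate.

(iii) For $\beta\in[7,9]$, either coordinate still classifies the clean data perfectly, but neither is robust. Moreover,

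$$B(u,7)\times\{(0,0)\}\subseteq B(\tilde x,\epsilon),\qquad B(\tilde x,r)\subseteq B(u,r+1)\times\mathbb R^2. \tag{1}$$

The injection thus acts as a switch that forces a robust classifier to use the core. The work lies in choosing the core.

**Theorem 1 (Every defence).** *Assume coNP ⊄ NP/poly. For every certified defence and every constant $A\ge1$, there are infinitely many $d$ and cores such that the following hold for every rational $\beta\in[7,9]$ of bit length at most $d^A$.*

*(a) A ReLU network described by $d^{O(1)}$ bits is robust on $\widetilde{\mathcal D}_\beta$ at radius $d^{1/40}\epsilon$.*

*(b) With certificates of at most $d^A$ bits, every model of at most $d^A$ bits has certified accuracy at most $\frac12+d^{-A}$ at radius $\epsilon$.*

*The cores are sampled by circuits of size $d^{O(1)}$. The implicit exponents depend neither on $A$ nor on the defence.*

If the assumption fails, the polynomial hierarchy collapses (Yap, 1983).

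**Theorem 2 (Branch-and-bound, unconditionally).** *For infinitely many $d$ there is an explicit core such that the following hold for every $\beta\in[7,9]$.*

*(a) A ReLU network with two hidden layers and $O(d)$ weights is robust on $\widetilde{\mathcal D}_\beta$ at radius $\epsilon$.*

*(b) Take any $f$ and any dictionary of at most $2^{d^{1/100}}$ features. The points that have a branch-and-bound certificate of locality at most $d^{1/100}$ with at most $2^{d^{1/100}}$ steps have probability at most $\frac12+d^{-1/10}$.*

A constant classifier already has certified accuracy $1/2$.

## 4 Certifying any model refutes a formula

We turn a formula $\varphi$ into a core. If $\varphi$ is satisfiable, the two classes can be matched at a small distance. Otherwise a small network separates them with a large margin.

Let $\varphi$ have $n$ variables and $n$ clauses, each on three distinct variables. By padding, satisfiability of such formulas is NP-complete. Set

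$$e=n^{14},\qquad L=2\cdot10^4n^2e^2,\qquad D_Y=7neL.$$

Let $q$ be the least power of two with $q\ge2\cdot10^4n^3D_Y^3$. Thus $q=\Theta(n^{138})$.

**A code for assignments.** Let $\mathbb F$ be the field with $q$ elements. Fix distinct $a_1,\dots,a_n\in\mathbb F$, and call the elements of $P=\mathbb F\setminus\{a_1,\dots,a_n\}$ *columns*.

A *table* $\tau=(C,\alpha)$ is a clause together with one of the seven assignments of its variables that satisfy it. An *array* $Z$ has entries $Z_\tau(p,w)\in\mathbb F$ for $p\in P$ and $w\in\mathbb F$. The $q$ entries with a given $(\tau,p)$ form a *block*.

For an integer $B\ge0$, let $\mathcal K_B$ be the linear space of arrays with the following two properties.

**(K1)** At each $(p,w)$, the sum $\sum_\alpha Z_{(C,\alpha)}(p,w)$ is the same for all clauses $C$.

**(K2)** For every $\tau=(C,\alpha)$, variable $i$ of $C$ and integer $j\ge0$, the *moment*

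$$p\longmapsto\sum_w Z_\tau(p,w)\Big(\frac{w-\alpha_i}{p-a_i}\Big)^j$$

agrees on $P$ with a polynomial of degree at most $nj+B$. Here $0^0=1$.

Condition (K2) is vacuous for $j\ge q$. In polynomial time we can therefore compute a linear map $S$, from arrays to arrays, with kernel $\mathcal K_0$. Fix a column $p_0$. Let $\lambda(Z)$ be the sum of all entries in column $p_0$ of the tables of the first clause.

**Proposition 4.1 (Satisfiable formulas).** *If $\varphi$ is satisfiable, there is a binary array $Z^*\in\mathcal K_0$ with $\lambda(Z^*)=1$ and at most one nonzero entry in each block.*

*Proof.* Take a satisfying assignment, and a polynomial $Q$ of degree below $n$ whose value at $a_i$ is the value of variable $i$. For each clause, put the indicator of $w=Q(p)$ in the table that agrees with the assignment, and zero in the other tables. Then (K1) holds and $\lambda(Z^*)=1$. The moments of the chosen tables are $((Q-\alpha_i)/(X-a_i))^j$. These are polynomials of degree at most $nj$, because $Q(a_i)=\alpha_i$. ∎

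**Proposition 4.2 (Decoding).** *There is a polynomial-time algorithm with the following property. Let $E$ have at most $e$ nonzero entries in each block. If $\varphi$ is unsatisfiable, the algorithm computes $\lambda(E)$ from $\varphi$ and $S(E)$. For any $\varphi$, such an $E$ on which it fails yields a satisfying assignment in polynomial time.*

The proof is in Appendix A.

**The core.** Draw a binary array $c$ and a label $y$ uniformly and independently. We call $(c,y)$ the *seed*. Let $H$ be a $\pm1$ Hadamard matrix of order $q$, and put $R=3\sqrt e=3n^7$. The vector $u$ consists of:

- the vector $7H(-1)^{c_\tau(p,\cdot)}$ for each block;
- the number $(R+1)(-1)^b$ for each bit $b$ of $S(c)$, and for the bit $b=\lambda(c)+1_{\{y=1\}}\bmod 2$.

The dimension depends only on $n$, and $d=O(nq^2\log q)=O(n^{277}\log n)$.

*Proof of Theorem 1.*

**Unsatisfiable formulas give a robust network.** Perturb $u$ by at most $R$ in each coordinate. Clipping to $[-1,1]$ recovers the stored bits exactly. Applying $H^\top/(7q)$ to a block recovers $(-1)^{c_\tau(p,\cdot)}$ with Euclidean error at most $R/7$. A threshold anywhere in $[-\frac12,\frac12]$ therefore misreads at most $4R^2/49\le e$ entries of each block.

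Thresholding gives an array $c+E$, from which we compute $S(E)=S(c+E)-S(c)$. Proposition 4.2 gives $\lambda(E)$, hence $\lambda(c)$, hence $y$. This computation has a polynomial-size Boolean circuit.

To obtain a continuous network, implement the gates on $[-1,1]$ by minimum and negation. Make $2d+1$ copies of the circuit. In each copy replace the threshold by a linear ramp, using disjoint subintervals of $[-\frac12,\frac12]$ for different copies. Each of the at most $d$ thresholded numbers lies inside at most one ramp. So at least $d+1$ copies receive Boolean inputs and output $y$, while the others output numbers in $[-1,1]$. The sum of the outputs has sign $y$.

By (1), this ReLU network is robust on $\widetilde{\mathcal D}_\beta$ at radius $R-1$. For large $n$, this exceeds $8d^{1/40}$. Hence (a) holds for every large unsatisfiable $\varphi$.

**Satisfiable formulas allow no robust classifier.** The map $(c,y)\mapsto(c+Z^*,-y)$ pairs up the seeds. It preserves every stored bit and changes every other coordinate of $u$ by at most $14$. By (1), paired points have intersecting $\epsilon$-balls, and their labels are opposite. Every classifier therefore has robust accuracy at most $1/2$.

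**Certificates distinguish the two cases.** Put $\gamma=d^{-A}$, and suppose that the theorem fails. Then every sufficiently large unsatisfiable $\varphi$ has admissible $\beta$ and $\theta$ with certified accuracy above $\frac12+\gamma$.

There are $2^{\mathrm{poly}(n)}$ triples $(\varphi,\beta,\theta)$. Each defines two sets of seeds: those that are certified, and those at which $F_\theta$ is correct on the whole ball. By Hoeffding's inequality and a union bound, one list of $\mathrm{poly}(n)$ seeds estimates the probabilities of all these sets within $\gamma/3$.

In the same way, take the majority of polynomially many runs of the checker and fix their coins. We can do this so that, on all inputs of the relevant lengths, the result is acceptance whenever the original probability was at least $2/3$, and rejection whenever it was at most $1/3$.

Hard-wire the seeds and the coins into a nondeterministic circuit. On input $\varphi$, it guesses $\beta$ and $\theta$, computes the listed data points, and guesses their certificates. It accepts if a fraction at least $\frac12+\frac\gamma2$ of them pass.

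Every large unsatisfiable formula is accepted. For a satisfiable formula, soundness allows a fraction at most $\frac12+\frac\gamma3$ to pass. Thus coNP ⊆ NP/poly, a contradiction. ∎

## 5 Branching does not close the gap

For Theorem 2 we use parities. The notation of this section and Appendix B is independent of Section 4.

**The core.** Take an explicit family of cubic expander graphs, with vertex set $V$ and $n$ edges. Fix signs $b_v$ with $\prod_v b_v=-1$. Consider the equations that require the product of the three edge signs at $v$ to be $b_v$. Multiplying them together shows that they have no common solution.

Let $m=n^8$ and $\mathcal Z=\{\pm1\}^{n\times m}$, so that each edge has a row of $m$ bits. A *check* consists of a vertex $v$ and one bit position in each of its three rows. Its value at $z\in\mathcal Z$ is $b_v$ times the product of those three bits. Let $\Phi(z)$ list all bits and all check values. A *selector* $\xi\in[m]^n$ picks one position in every row, and hence one check at every vertex.

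- A negative example is $u=12\Phi(z)$, for uniform $z$.
- A positive example equals $12$ on the checks picked by a uniform $\xi$, and $0$ elsewhere.

For large $n$, we have $d=nm+|V|m^3+2\le n^{25}$.

*Proof of Theorem 2(a).* Let $t_j$ be core coordinate $j$ divided by $3$ and clipped to $[-1,1]$. For a check $\kappa$ at $v$, let $t_{(\kappa)}\in[-1,1]^4$ collect the check coordinate and its three bit coordinates. Define

$$f=-\tfrac12+\sum_j(1-|t_j|)+\sum_\kappa\ \sum_{\substack{s\in\{\pm1\}^4\\ s_0\ne b_vs_1s_2s_3}}\mathrm{ReLU}\big(\langle s,t_{(\kappa)}\rangle-3\big).$$

This needs two hidden layers and $O(d)$ weights. By (1), it suffices to consider points within distance $9$ of $u$.

Near a negative example, $t=\Phi(z)$, so $f=-\frac12$. Near a positive example, all selected checks have $t_j=1$. Round $t$ to signs. The selected bits violate some equation, so some selected check has a sign pattern $s$ that appears in the last sum. For this pattern, $\langle s,t_{(\kappa)}\rangle-3=1-\sum(1-|t_j|)$, where the sum is over its four coordinates. Hence $f\ge\frac12$. ∎

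Part (b) is proved in Appendix B.

## 6 A mechanistic explanation of the gap

The proof of Theorem 1 follows this chain:

(i) The injection disables the easy robust feature, so robust classification must use the core.

(ii) The core contains a complex feature that is robust exactly when $\varphi$ is unsatisfiable.

(iii) A single satisfying assignment would pair up the entire dataset. Certificates for any model on a sample therefore refute $\varphi$.

The satisfiable case gives an extreme form of the false security seen in CO. The same network then has robust accuracy at most $1/2$. However, any adversarial example makes one copy of the decoder fail on a Boolean input, and so reveals a satisfying assignment by Proposition 4.2.

**Is the assumption needed?** Yes. Robustness of a rational ReLU network at a point is in coNP, since a violation is witnessed by an activation pattern with a feasible linear program. If coNP ⊆ NP/poly, some defence therefore certifies every robust point of every such network with polynomial-size certificates. For large $A$, this contradicts the conclusion of Theorem 1.

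**How large can the gap be?** Suppose that a network is robust at radius $\epsilon\sqrt{2d\ln(200d)}$. Gaussian noise of standard deviation $\epsilon\sqrt d$ stays within that radius with probability at least $0.99$. Sampling can then confirm that the correct label has probability above $0.9$. By Cohen et al. (2019), the smoothed classifier is constant within Euclidean distance $1.28\,\epsilon\sqrt d$, which covers $B(x,\epsilon)$. Under our assumption, the best possible exponent in Theorem 1 thus lies between $1/40$ and $1/2$.

## 7 Concluding remarks

A dataset can have a small robust model and no small certifiable one. This holds for every efficient defence if coNP ⊄ NP/poly, and unconditionally for branch-and-bound over local linear relaxations.

The datasets are synthetic, the exponents are not optimized, and we make no claim about natural images or training dynamics. Theorem 2 does not cover global semidefinite constraints, or learned clauses and cuts outside the dictionary. Only Theorem 1 applies to those. The main open question is whether the exponent reaches $1/2$, which would make randomized smoothing essentially optimal among all defences in the worst case.

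## Broader impact

These results do not weaken any existing certificate. They show that low certified accuracy, even after a search over all small models, need not mean that robust classification is out of reach.

## Appendix A. Unsatisfiable formulas give decodable codes

**Lemma A.1 (Sparse codewords).** *Let $Z\in\mathcal K_B$, and let $K\ge1$ be an integer with*

$$10^4n^2K^2(B+2Kn)\le q. \tag{2}$$

*Let $P'\subseteq P$ contain at least $q/2$ columns, in which every block of $Z$ has at most $K$ nonzero entries. Then at least one of the following holds.*

- *$Z$ vanishes on all but at most $q/10$ columns of $P'$.*
- *At some $(p,w)$, the assignments of the tables with $Z_\tau(p,w)\ne0$ are compatible and together satisfy $\varphi$.*

*Proof.* Put $D=K(B+2Kn)$, so that $10^4n^2KD\le q$. Fix a table $\tau=(C,\alpha)$ that does not vanish on $P'$, and a variable $i$ of $C$. Let $M_j\in\mathbb F[X]$ be the polynomials in (K2). The *nodes* of column $p$ are the values $(w-\alpha_i)/(p-a_i)$ with $Z_\tau(p,w)\ne0$. Let $h\le K$ be the largest number of nodes in a column of $P'$.

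**The nodes lie on a curve.** Let $M^{(k)}=(M_{j+s+k})_{0\le j,s<h}$ and $\Delta=\det M^{(0)}$. In a column with exactly $h$ nodes, $\Delta(p)$ is the product of the nonzero entries times a squared Vandermonde determinant. Thus $\Delta\ne0$.

Define $G=\sum_{s\le h}G_sY^s\in\mathbb F(X)[Y]$ by $G_h=1$ and the equations

$$\sum_{s=0}^hG_sM_{j+s}=0 \tag{3}$$

for $0\le j<h$. By Cramer's rule, all the $\Delta G_s$ are polynomials of degree at most $D$.

If $p\in P'$ and $\Delta(p)\ne0$, then column $p$ has exactly $h$ nodes. The monic polynomial with these roots solves (3) at $p$, so it equals $G(p,Y)$. Consequently (3) holds at $p$ for every $j$.

There are at least $q/2-D>5nKD$ such columns. For $j\le KD+K$, multiplying the left side of (3) by $\Delta$ gives a polynomial of degree at most $D+B+n(KD+2K)\le5nKD$. So (3) holds identically for these $j$.

**The curve has no pole at $a_i$.** Let $\Gamma$ be the companion matrix of $G$, and put $k=KD+1$. The recurrence gives $M^{(k)}=M^{(0)}\Gamma^k$. Hence $\Delta\Gamma^k=\mathrm{adj}(M^{(0)})M^{(k)}$ has polynomial entries.

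Extend the order of vanishing at $a_i$ to a valuation $\mathrm{ord}$ on the algebraic closure of $\mathbb F(X)$. For each root $t$ of $G$, the eigenvalue $\Delta t^k$ is integral over $\mathbb F[X]$. Therefore $\mathrm{ord}(t)\ge-D/k>-1/K$. Each $G_s$ is a sum of products of at most $K$ roots, so $\mathrm{ord}(G_s)>-1$. Since $G_s\in\mathbb F(X)$, it has no pole at $a_i$.

**Conflicting tables rarely meet.** Put

$$\widehat G=\sum_sG_s\,(X-a_i)^{h-s}(Y-\alpha_i)^s.$$

This is monic in $Y$, and $\widehat G(a_i,Y)=(Y-\alpha_i)^h$. The coefficients of $\Delta\widehat G$ are polynomials of degree at most $2D$. For $p\in P'$ with $\Delta(p)\ne0$, the roots of $\widehat G(p,Y)$ are the support of $Z_\tau(p,\cdot)$.

Suppose that another table gives variable $i$ the opposite value, and let $\Delta',\widehat G'$ be its polynomials. The resultant in $Y$ of $\widehat G$ and $\widehat G'$ equals $1$ at $X=a_i$. So the resultant of $\Delta\widehat G$ and $\Delta'\widehat G'$ is a nonzero polynomial, of degree at most $4KD$.

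There are at most $21n$ pairs $(\tau,i)$. Discard the zeros of all the determinants and all the resultants. This removes at most $21nD+882n^2KD\le q/10$ columns.

In a remaining column $p\in P'$, the tables that are nonzero at a given $(p,w)$ have pairwise compatible assignments. In particular, each clause has at most one such table. If any clause has one, its sum in (K1) is nonzero, and so every clause has one. Their assignments then satisfy $\varphi$. If this never happens, $Z$ vanishes on all remaining columns. ∎

*Proof of Proposition 4.2.* First let $\varphi$ be unsatisfiable. Put $D_X=\lfloor q/L\rfloor$ and $B=D_X+(n+1)D_Y$. Condition (2) holds with this $B$ and $K=e$, because its left side is at most $\frac L2(D_X+3nD_Y)\le q$. It also holds with $0$ in place of $B$ and $K=D_Y$, by the choice of $q$.

Let $G(X,Y)$ now denote a polynomial of degree at most $D_X$ in $X$ and $D_Y$ in $Y$. Write $GZ$ for the array with entries $G(p,w)Z_\tau(p,w)$. We claim that

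$$G\,\mathcal K_0\subseteq\mathcal K_B. \tag{4}$$

Condition (K1) is clearly preserved. For (K2), write $G(X,\alpha_i+(X-a_i)T)=\sum_kG'_k(X)T^k$, where $\deg G'_k\le D_X+D_Y$. Moment $j$ of $GZ$ is then $\sum_kG'_kM_{j+k}$, which has degree at most $nj+B$.

From $S(E)$, compute any $E^\circ\in E+\mathcal K_0$. The decoder has three steps.

**Find a locator.** Solve a linear system to find $G\ne0$ with $GE^\circ\in\mathcal K_B$. By (4), this condition is equivalent to $GE\in\mathcal K_B$. A solution exists: $E$ is nonzero at no more than $7neq$ positions $(p,w)$, and $(D_X+1)(D_Y+1)>7neq$, so some $G\ne0$ vanishes at all of them.

Whichever solution is found, the blocks of $GE$ have at most $e$ nonzero entries. By Lemma A.1, the set $J$ of columns in which $GE$ is nonzero has size at most $q/10$.

**Find the missed columns.** For $j<e$, each moment $j$ of $GE^\circ$ is the corresponding moment of $GE$ plus a polynomial of degree at most $ne+B\le q/10$. The moment of $GE$ is supported on $J$, and $|P|\ge0.9q$. Reed–Solomon decoding by the Berlekamp–Welch algorithm therefore recovers it.

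A nonzero block with at most $e$ nonzero entries has a nonzero moment with $j<e$, by the Vandermonde determinant. So these moments determine $J$.

**Solve for the errors.** Find $\widehat E\in E^\circ+\mathcal K_0$ that vanishes at every $(p,w)$ with $p\notin J$ and $G(p,w)\ne0$. This linear system has the solution $E$. Output $\lambda(\widehat E)$.

To check the output, let $Z=E-\widehat E\in\mathcal K_0$. Remove from $P$ the set $J$ and the at most $D_X\le q/10$ columns in which $G(p,Y)$ is the zero polynomial. At least $q/2$ columns remain. In these columns, each block of $Z$ has at most $D_Y$ nonzero entries.

By Lemma A.1, $Z$ vanishes on some column. The zeroth moments of an element of $\mathcal K_0$ are constant in $p$, so they all vanish. Hence $\lambda(Z)=0$, and the output is correct.

Unsatisfiability was used only to exclude the second alternative of Lemma A.1, for $GE$ and for $E-\widehat E$. If the algorithm fails on some $\varphi$ and $E$, scanning these arrays finds a satisfying assignment. ∎

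## Appendix B. Branch-and-bound fails for every model

Throughout, $n$ is large. Expectations, measures and norms on $\mathcal Z$ are uniform, and $\chi_S$ is the product of the bits in $S$. Put

$$r=\lceil n^{1/4}\rceil\ge d^{1/100},\qquad w=2r^2,\qquad N=nm.$$

We allow $2^r$ features, $2^r$ steps and locality $r$.

The *probe* of $z$ is the input $p_z=(6\Phi(z),0,0)$. By (1), it lies in the ball of the negative example $z$. It also satisfies every input bound of the positive example $\xi$, except the lower bounds at selected checks whose value at $z$ is $-1$. We regard each feature as a function of $z$ by evaluating it at $p_z$.

### B.1 Local consistency

Let $c_0>0$ be the expansion constant, so that $|\partial A|\ge c_0|A|$ for vertex sets with $|A|\le|V|/2$. Put $\Delta=\lfloor c_0|V|/8\rfloor=\Theta(n)$. On assignments of signs to the edges, define

$$\nu=\sum_{|A|\le|V|/2,\ |\partial A|\le\Delta}\Big(\prod_{v\in A}b_v\Big)\chi_{\partial A}.$$

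Then $|\nu|\le2^n$, and every $A$ in the sum has $|A|\le|V|/8$.

For a set $U$ of at most $\Delta$ edges, let $\nu_U$ be the conditional expectation of $\nu$ given the signs on $U$. It keeps the terms with $\partial A\subseteq U$. These sets $A$ form a group under symmetric difference, and the summand is a character of that group. So every value of $\nu_U$ is either $0$ or at least $1$. Also $\nu_\emptyset=1$.

Call an assignment on $U$ *consistent* if $\nu_U>0$ there. For $U\subseteq U'$ with $|U'|\le\Delta$, averaging shows that it is consistent exactly when it has a consistent extension to $U'$. An assignment that violates the equation at $v$ is inconsistent, since the character equals $-1$ at $A=\{v\}$.

A *cell* $\sigma$ is a partial assignment of the $N$ bits, with size $|\sigma|$ and indicator $1_\sigma$. A cell or set of bits is *selected* by $\xi$ if all its positions are. We identify selected cells with partial assignments of the edges, and write $\nu_\xi(z)$ for $\nu$ evaluated at the selected bits.

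A subset of $\mathcal Z$ is *refuted* by $\xi$ if some decision tree of depth at most $w$, querying selected bits, sends all its points to inconsistent leaves. A bound is *safe on* $Z\subseteq\mathcal Z$ if the points of $Z$ that violate it form a refuted set. The input bounds of the positive example $\xi$ are safe on $\mathcal Z$, by trees of depth three. We will show that certificates preserve safety.

### B.2 Four tools

Let $g\ge0$ be supported on a selected cell $\sigma$. Call $g$ *flat on $\sigma$* if $|\mathbb E g\chi_S|\le(4n)^{-|S|}\mathbb E g$ for every nonempty selected $S$ disjoint from $\sigma$.

**Lemma B.1 (Positivity).** *Let $g\ne0$ be flat on $\sigma$. Then its support meets every selected cell that extends $\sigma$. If $|\sigma|\le\Delta/2$ and $\sigma$ is consistent, then $\mathbb E g\nu_\xi\ge\frac12\mathbb E g$.*

*Proof.* Over nonempty selected sets, $\sum_S(4n)^{-|S|}\le\exp(1/4)-1<0.3$. Expanding the indicator of an extension in characters gives the first claim.

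On $\sigma$, write $\nu_\xi=\sum_Sc_S\chi_S$ in the remaining selected bits. Consistency gives $c_\emptyset\ge1$. Nonnegativity of the marginals gives $|c_S|\le c_\emptyset$ for $|S|\le\Delta/2$. For all other sets, $|c_S|\le2^n$. Thus

$$\mathbb E g\nu_\xi\ge\big(0.7-4^n(4n)^{-\Delta/2}\big)\mathbb E g\ge\tfrac12\mathbb E g.\qquad∎$$

**Lemma B.2 (Inconsistent cells).** *Let $\mathcal U$ be a space of functions on $\mathcal Z$ of dimension at most $2^n$. The following holds for all but a fraction $2^{-n}$ of selectors. If $F$ is a sum of terms $g1_\sigma$, with $g\in\mathcal U$ and $\sigma$ selected, inconsistent and of size at most $\Delta/2$, then $|\mathbb E F\nu_\xi|\le2^{-2n}\|F\|_2$.*

*Proof.* Every extension of such a $\sigma$ to at most $\Delta$ edges is inconsistent. So $\nu_\xi1_\sigma$ has no Fourier coefficient of degree at most $\Delta/2$.

Let $\chi_\xi$ be the product of all $n$ selected bits. Then $\chi_\xi\nu_\xi1_\sigma$ is a combination of characters with at most one bit in each row and degree at most $n-\Delta/2$. Let $\mathcal M$ be the span of all products of such characters with members of $\mathcal U$. This space does not depend on $\xi$, it contains $\chi_\xi\nu_\xi F$, and $\dim\mathcal M\le4^nm^{n-\Delta/2}$.

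Let $\Pi$ be the orthogonal projection onto $\mathcal M$. Then

$$|\mathbb E F\nu_\xi|=|\langle\chi_\xi,\chi_\xi\nu_\xi F\rangle|\le\|\Pi\chi_\xi\|_2\,2^n\|F\|_2.$$

The $m^n$ functions $\chi_\xi$ are orthonormal, so the mean of $\|\Pi\chi_\xi\|_2^2$ is at most $4^nm^{-\Delta/2}$. By Markov's inequality, $\|\Pi\chi_\xi\|_2\le2^{-3n}$ outside a fraction $2^{8n}m^{-\Delta/2}\le2^{-n}$ of selectors. ∎

Call a space of functions *spread* if all its members satisfy $\|g\|_\infty\le2^n\|g\|_1$. A nonempty set $S$ is *heavy* for the space if some member has $|\mathbb E g\chi_S|>(4n)^{-|S|}\|g\|_1$.

Given a space $W_\sigma$ for each cell, we *refine* a selected cell as follows. While the current cell $\sigma$ is disjoint from some selected set that is heavy for $W_\sigma$, query the bits of that set. This produces a decision tree.

**Lemma B.3 (Short refinements).** *A spread space of dimension at most $r+1$ has at most $n^{4j}$ heavy sets of size $j$.*

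*Let $\ell\ge1$, and suppose that $W_\sigma$ is such a space, independent of $\xi$, for every $|\sigma|\le2\ell$. Then for all but a fraction $n^{-2\ell}$ of selectors, refining any selected cell of size at most $\ell$ gives only cells of size at most $2\ell$.*

*Proof.* Bonami's hypercontractive inequality states that $\sum_{|S|=j}(\mathbb E g\chi_S)^2\le(p-1)^{-j}\|g\|_p^2$ for $1<p\le2$. With $p=1+1/n$, spreadness bounds the right side by $4n^j\|g\|_1^2$.

Take an Auerbach basis for the $L^1$ norm. Its members have norm one, and the coefficients of any $g$ are at most $\|g\|_1$ in absolute value. For a heavy set, some basis member has a Fourier coefficient larger than $(4n)^{-j}/(r+1)$ in absolute value. There are therefore at most $4(r+1)^3(16n^3)^j\le n^{4j}$ heavy sets.

A refinement that exceeds size $2\ell$ contains a chain from its initial cell that adds $j>\ell$ bits. Choosing the sizes of the queried sets, the sets and their values gives at most $2^jn^{4j}2^j$ such chains. A cell of size $i$ is selected with probability $m^{-i}$ if its bits lie in distinct rows, and never otherwise. The probabilities of the initial cells sum to at most $(2n+1)^\ell$. The failure probability is thus at most

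$$(2n+1)^\ell\sum_{j>\ell}(4/n^4)^j\le n^{-2\ell}.\qquad∎$$

The next lemma removes any dependence on the magnitudes of the weights.

**Lemma B.4 (Rescaling).** *Let $\mathcal W$ be a space of functions of dimension at most $D$ that contains $1$. Let $T\subseteq\mathcal Z$ have measure at least $\eta>0$. There is a nonzero $\omega\ge0$, supported in $T$, such that $\|\omega g\|_\infty\le(2D/\eta)\|\omega g\|_1$ for all $g\in\mathcal W$.*

*Proof.* Let $\phi_z\ne0$ be the vector of values at $z$ of a basis of $\mathcal W$. Choose a nonempty $T'\subseteq T$ that minimizes $\alpha=\mathrm{rank}\{\phi_z:z\in T'\}/|T'|$. Then $0<\alpha\le D/|T|$. Work in the span of these vectors, and for $t\in\mathbb R^{T'}$ put

$$M(t)=\sum_{z\in T'}\exp(t_z)\phi_z\phi_z^\top,\qquad\Psi(t)=\log\det M(t)-\alpha\sum_zt_z.$$

Order $T'$ by decreasing $t_z$ and choose a basis greedily. The first $i$ points have rank at least $\alpha i$, with equality for $i=|T'|$. Summation by parts shows that the sum of $t_z$ over this basis is at least $\alpha\sum_zt_z$. By the Cauchy–Binet formula, $\Psi$ is therefore bounded below.

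A smooth function that is bounded below has points with arbitrarily small gradient. Here $\partial\Psi/\partial t_z=\tau_z-\alpha$, where $\tau_z=\exp(t_z)\phi_z^\top M(t)^{-1}\phi_z$. Choose $t$ with all $\tau_z\le2\alpha$. Set $\omega(z)=\exp(t_z/2)$ on $T'$ and zero elsewhere. By Cauchy–Schwarz, for $z\in T'$,

$$(\omega g)(z)^2\le\tau_z\sum_{z'}(\omega g)(z')^2\le\frac{2D}\eta\|\omega g\|_2^2\le\frac{2D}\eta\|\omega g\|_\infty\|\omega g\|_1.\qquad∎$$

### B.3 Relaxation preserves safety

**Lemma B.5 (One step).** *Fix $Z\subseteq\mathcal Z$ and $h\in\mathcal H$. There are a set $Z^-\subseteq\mathcal Z$ and a set of exceptional selectors, each of measure at most $2n^{-w}$, with the following property. For every other selector, any bound $h\ge l$ obtained by one relaxation step from bounds safe on $Z$ is safe on $Z\setminus Z^-$.*

*Proof.*

**Removing extreme points.** Put $\eta=(n(2N+1))^{-w}$ and $\ell=(r+1)w$. For each cell $\rho$ of size at most $w$, let $T_\rho$ consist of the $\lceil\eta|\mathcal Z|\rceil$ points of $Z\cap\rho$ with the smallest values of $h$. If there are fewer points, take them all and call $\rho$ *deficient*. Let $Z^-=\bigcup_\rho T_\rho$. There are at most $(2N+1)^w$ such cells, so $Z^-$ has measure at most $2n^{-w}$.

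Let $\mathcal V$ be the span of $1$ and the features. Let $\mathcal W$ be the span of all $g1_\sigma$ with $g\in\mathcal V$ and $|\sigma|\le2\ell$. Since $\ell=O(n^{3/4})$, we have $2\dim\mathcal W/\eta\le2^n$ and $2\ell\le\Delta/2$. Lemma B.4 gives a weight $\omega_\rho$, supported in $T_\rho$, for which $\omega_\rho\mathcal W$ is spread. For deficient cells put $\omega_\rho=0$.

**Exceptional selectors.** Exclude the exceptions of the following applications.

1. Lemma B.3 with parameter $w/2$, for the spaces $\mathrm{span}(\omega_\rho)$ indexed by $\rho$.
2. Lemma B.3 with parameter $\ell$, for the spaces $\omega_\rho W1_\sigma$ indexed by $\sigma$. We apply it once for each $\rho$ and each span $W$ of $1$ and $r$ features, with repetitions allowed.
3. Lemma B.2, for each space $\omega_\rho\mathcal V$.

Their total measure is at most

$$n^{-w}+(2N+1)^w\big(2^{r^2}n^{-2\ell}+2^{-n}\big)\le2n^{-w}.$$

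Fix any other selector, and refine the empty cell using the spaces in item 1. The resulting tree has depth at most $w$. We claim that it witnesses safety.

Suppose instead that some $z\in Z\setminus Z^-$ with $h(z)<l$ reaches a consistent leaf $\rho$. Since $z\notin T_\rho$, the cell $\rho$ is not deficient, and $h<l$ throughout $T_\rho$. The weight $\omega=\omega_\rho$ is nonzero, and it is flat on $\rho$ because $\rho$ is a leaf.

**Decomposing the step.** Write the step as $h-l=\sum_{a\ge1}g_a$, and put $g_0=l-h$. Then $\sum_{a\ge0}\omega g_a=0$, and $g_0>0$ on the support of $\omega$.

For each $a$, build a tree starting from $\rho$. First run the safety trees of the at most $r$ bounds that justify $g_a$; for $a=0$ there are none. This gives cells of size at most $\ell$. Then refine them using item 2, with a space $W$ that contains $g_a$. The leaves partition $\rho$ and have size at most $2\ell$.

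At a consistent leaf $\sigma$, every point of $Z\cap\sigma$ reaches consistent leaves of those safety trees, and so satisfies those bounds. Hence $\omega g_a1_\sigma\ge0$. This function is flat on $\sigma$, because the refinement has stopped.

Let $Q$ be the sum of the functions $\omega g_a1_\sigma$ over all $a$ and all consistent leaves. The corresponding sum over inconsistent leaves is $-Q$. Lemma B.1, Lemma B.2 and the spreadness of $\omega\mathcal W$ give

$$\tfrac12\|Q\|_1\le\mathbb E Q\nu_\xi\le2^{-2n}\|Q\|_2\le2^{-n}\|Q\|_1.$$

Thus $Q=0$, and each of its nonnegative summands is zero.

However, $\rho$ is consistent, so the tree for $g_0$ has a consistent leaf $\sigma$. By Lemma B.1, the support of $\omega$ meets $\sigma$. Hence $\omega g_01_\sigma\ne0$, a contradiction. ∎

### B.4 Proof of Theorem 2(b)

Let $Z_0=\{z:f(p_z)<0\}$. It contains every certified negative example. If its measure is at most $n^{-4}$, certified accuracy is at most $\frac12+n^{-4}\le\frac12+d^{-1/10}$. Assume therefore that its measure is larger.

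**Sets that do not depend on the selector.** For a set $\pi$ of at most $r$ features, write $Z^\pi$ for the points of $Z$ at which all those features are nonnegative. Given $Z_t$, apply Lemma B.5 to every pair $(Z_t^\pi,h)$, and remove all the resulting sets $Z^-$ to obtain $Z_{t+1}$. Continue up to $T=2^r$.

There are at most $2^{r^2+3r}\le2^w$ applications in total. So the removed points and the exceptional selectors each have measure at most $2(2/n)^w$. In particular, $Z_T$ has measure at least $2^{-n}$.

**Induction on the certificate.** Fix a non-exceptional selector whose positive example has a certificate. We prove the following claim.

*Consider a subtree with $s$ steps. Suppose that $|\pi|+\log_2s\le r$, that $t+s\le T$, and that all bounds known at its root are safe on $Z_t^\pi$. Then $Z_{t+s}^\pi$ is refuted.*

We use induction on $s$, noting that safety and refutation both pass to subsets.

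Suppose that the first step is a relaxation. By Lemma B.5, its conclusion is safe on $Z_{t+1}^\pi$. If the branch ends there, all of $Z_0$ violates that conclusion, so $Z_{t+1}^\pi$ is refuted. Otherwise apply the claim to the remaining $s-1$ steps.

Suppose that the first step is a split. Let the smaller subtree assume $g\ge0$ and have $s_1\le s/2$ steps, and let the other assume $g'\ge0$. The bound $g\ge0$ has no violators in $Z_t^{\pi\cup\{g\}}$. By induction, $Z_{t+s_1}^{\pi\cup\{g\}}$ is refuted.

This set contains every violator of $g'\ge0$ in $Z_{t+s_1}^\pi$. So $g'\ge0$ is safe on $Z_{t+s_1}^\pi$, and the claim applies to the larger subtree with the same $\pi$. This completes the induction.

At the root, with $t=0$ and $\pi=\emptyset$, the claim shows that the selector refutes $Z_T$.

**Few selectors refute a large set.** The span of $1_{Z_T}$ is spread. By the first part of Lemma B.3, a random selector picks one of its heavy sets with probability at most $\sum_{j\ge1}(n^4/m)^j\le2n^{-4}$.

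For every other selector, $1_{Z_T}$ is flat on the empty cell, so $Z_T$ meets every selected cell. Every tree of depth at most $w$ has a consistent leaf, so such a selector cannot refute $Z_T$.

The certified positive examples therefore have measure at most $2n^{-4}+2(2/n)^w\le3n^{-4}$. Since $d\le n^{25}$, certified accuracy is at most $\frac12+\frac32n^{-4}\le\frac12+d^{-1/10}$. ∎
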